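# SCOD: The Exact Value of Tuning on Out-of-Distribution Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franc, Paplham and Prusa showed that Selective Classification in the presence of Out-of-Distribution data (SCOD) cannot be learned from in-distribution (ID) data alone. Common practice sidesteps their theorem: many candidate selectors are built from ID data, and the best one is chosen on out-of-distribution (OOD) data. We determine what such tuning can achieve. First, for Gaussian features of dimension $d\to\infty$, we find the exact limiting risk of the best list of $L$ candidates, for any label distribution and any fixed number of randomly oriented novel classes. For one novel class at distance $\rho$, the list effectively sees only the squared distance $\rho^4/(2d)+\rho^2(1-L^{-2/d})$. Second, in this case tuning on unlimited OOD data is worth exactly $n$ OOD samples, where $L=(1+n\rho^2/d)^{d/2}$. Third, in the distribution-free setting we prove a zero–one law. For each class of selectors, either polynomially many candidates in $1/\varepsilon$ reach excess risk $\varepsilon$, or no bounded list detects OOD inputs better than a coin. An expansion condition decides between the two cases.

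**Keywords:** out-of-distribution detection · selective classification · hyperparameter tuning · lower bounds

## 1 Introduction

A deployed classifier meets two kinds of inputs on which it should abstain. Some come from the training distribution but are likely to be misclassified. Others come from a different distribution altogether. Selective classification [4] deals with the first kind and OOD detection (OODD) [14] with the second. SCOD [21, 22] asks for one selector that handles both.

Franc, Paplham and Prusa [8] derived the optimal SCOD selector and proved that it is not PAC learnable from ID data. They then proposed POSCOD, a method that learns from a mixture of ID and OOD data and is motivated by a Gaussian model of the features. Their experiments also use a protocol between these extremes. Scores computed from ID data are combined in about 1,600 ways, and the best combination is picked on test data containing OOD samples. The impossibility theorem concerns a learner with a single output, so it does not cover this protocol. We ask how far the theorem extends to learners with many outputs, and obtain the following results:

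1. In the Gaussian model, we prove a lower bound on the risk of every list of $L$ selectors built without OOD data, and we construct a list that attains it. Lists with $\ln L=o(\sqrt d)$ gain nothing over a single selector that combines the conditional risk with the Mahalanobis distance.
2. For one novel class, we find the exact exchange rate between tuned candidates and OOD training samples.
3. Without distributional assumptions, we characterize the classes of selectors for which the impossibility extends to every finite list. It then holds in the strongest form: no candidate beats chance. This happens already in VC dimension two.

The lower bounds grant the learner the exact ID distribution and an oracle that always picks the best candidate. They therefore apply to any ID-only score, any ID sample size and any validation procedure. All proofs are in the Appendix.

## 2 The tuning problem and its optimal solution

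In this section, we formalize tuning and solve the problem in the Gaussian model. We show that *to any short list of selectors, a typical OOD distribution looks like a smaller shift of the ID distribution, blurred by isotropic noise*.

### 2.1 Definitions

**SCOD risk.** Fix an ID classifier and a loss with values in $[0,1]$ that vanishes on correct predictions. Let $r(x)$ be the conditional risk. By [8, Thm. 1], nothing is lost by taking the Bayes classifier. A selector $c:\mathcal X\to[0,1]$ gives the probability of acceptance. For ID and OOD distributions $P_I$ and $P_O$, put
$$
\mathrm{tpr}(c)=\mathbb E_I\,c,\qquad \mathrm{fpr}(c)=\mathbb E_O\,c,\qquad R(c)=(1-\alpha)\frac{\mathbb E_I[rc]}{\mathrm{tpr}(c)}+\alpha\,\mathrm{fpr}(c).
$$
SCOD minimizes $R(c)$ subject to $\mathrm{tpr}(c)\ge t$, where $\alpha,t\in(0,1)$ are fixed. Let $\kappa=\alpha t/(1-\alpha)$ and $g=dP_O/dP_I$. By [8, Thm. 2], an optimal selector thresholds $r+\kappa g$, randomizing on ties so that its TPR is $t$. The optimal risk is therefore
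$$
R^*(P_O)=\Psi(r+\kappa g),\qquad \Psi(S)=\frac{1-\alpha}{t}\int_0^t q_S(u)\,du,\tag{1}
$$
where $q_S$ is the quantile function of $S$ under $P_I$.

**Definition 1 (Tuning).** An *ID-only list* is a possibly random list of selectors $c_1,\dots,c_L$ that may depend on $P_I$, including its labels, but not on $P_O$. Its *tuned risk* is $\min_iR(c_i)$.

**Real hyperparameters.** Finite lists also cover linear combinations of $D$ ID-only scores with arbitrary real weights and threshold. We use the container theorem of Braverman et al. [3] (see also [12]): for every probability measure on $\mathbb R^D$ and $\varepsilon\in(0,1)$, there are $(2D/\varepsilon)^{O(D)}$ sets such that each halfspace lies in one of them whose measure exceeds its own by at most $\varepsilon$.

Apply this to the rejected halfspace and the ID distribution of the scores. Rejecting the container instead does not increase the FPR for any $P_O$, and it changes the TPR and the selective risk by $O(\varepsilon)$. Up to this error, tuning the weights is no better than using a list with
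$$
\ln L=O\big(D\ln(2D/\varepsilon)\big).\tag{2}
$$

**Gaussian model.** After whitening, the ID inputs are $x\sim\mathcal N(0,I_d)$, and $r=r_d:\mathbb R^d\to[0,1]$ is any measurable function. Fix $k$ and a random vector $Y$ in the unit ball of $\mathbb R^k$. Its values are the relative positions of the novel classes. The OOD distribution is
$$
P_U=\mathbb E_Y\,\mathcal N(\rho\,UY,\;I_d),
$$
where $U$ is a uniformly random $d\times k$ matrix with orthonormal columns. The learner knows everything except $U$. The case $k=1$, $Y=1$ is the assumption of [8, Thm. 4]: two Gaussians with a common covariance.

We let $d\to\infty$ with $\rho=\rho_d\to\rho_\infty\in(0,\infty]$ and $L=L_d$. Put $Q_d(x)=(|x|^2-d)/\sqrt{2d}$, and assume that
$$
\rho^2\big(1-L^{-2/d}\big)\to a^2<\infty,\qquad \frac{\rho^2}{\sqrt{2d}}\to b<\infty,\qquad (r_d,Q_d)\Rightarrow(r,Q),\tag{3}
$$
where $a\ge0$. The last condition is convergence in law under $P_I$. It always holds along a subsequence.

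### 2.2 The optimal tuned risk

For a $k\times k$ matrix $0\preceq A\preceq\rho^2I$, let
$$
J_\rho(A)=\rho^2\big(1-\det(I-A/\rho^2)\big),\qquad J_\infty(A)=\operatorname{tr}A .
$$
Define the compact set $\mathcal A=\{0\preceq A\preceq\rho_\infty^2I:\ J_{\rho_\infty}(A)\le a^2\}$. With $Z\sim\mathcal N(0,A)$ independent of $(r,Q)$, let
$$
G_A=\mathbb E_Y\exp\Big(\langle Y,Z\rangle-\tfrac12Y^\top AY+b|Y|^2Q-\tfrac12b^2|Y|^4\Big),
$$
$$
\mathcal R(A)=\Psi(r+\kappa G_A),\qquad \mathcal R^*=\min_{A\in\mathcal A}\mathcal R(A).
$$

**Theorem 1.** *Assume (3).*

*(i) Consider any ID-only lists of $L$ selectors, all with TPR at least $t-o(1)$. For every $\delta>0$, the tuned risk is at least $\mathcal R^*-\delta$ with probability tending to one over $U$.*

*(ii) There are ID-only lists of at most $L$ selectors, all with TPR $t$, whose tuned risk tends to $\mathcal R^*$ in probability.*

The bound thus holds for almost all orientations, and hence in the worst case. Both parts are proved through the *surrogate* OOD distributions
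$$
\widetilde P_m=\mathbb E_Y\,\mathcal N\Big(mY,\ \big(1+\rho^2|Y|^2/d\big)I_d\Big),\qquad m\in\mathbb R^{d\times k}.
$$
The matrix $m$ is the part of the true shift $\rho U$ that a candidate has captured, and $A$ is the limit of $m^\top m$. The rest of the shift shows up only as extra variance.

An optimal list diagonalizes $A$ and draws a random codebook of directions for each eigenvalue. Each choice of codewords defines a matrix $m$, and the list contains the selector of [8] that is optimal against $\widetilde P_m$. For one novel class, the minimization over $A$ is explicit.

**Corollary 1.** *If $k=1$ and $Y=1$, then $\mathcal R^*=\mathcal R(a^2)$. Suppose also that $r_d$ depends on $x$ through $o(d)$ linear functionals, such as logits. Then*
$$
\mathcal R^*=\Psi\big(r+\kappa\,e^{\Delta Z_0-\Delta^2/2}\big),\qquad \Delta^2=\lim_{d\to\infty}\Big[\frac{\rho^4}{2d}+\rho^2\big(1-L^{-2/d}\big)\Big],
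$$
*where $Z_0$ is standard normal and independent of $r$. For $r\equiv0$ this equals $\alpha\,\Phi(\Phi^{-1}(t)-\Delta)$, with $\Phi$ the normal distribution function.*

At a fixed distance $\rho$, recovering a fraction $1-\eta$ of $\rho^2$ therefore takes $\eta^{-d/2+o(d)}$ candidates. We next compare this with training on OOD samples.

**Theorem 2.** *Let $k=1$ and $Y=1$. Assume (3), with its first condition replaced by $n\rho^4/(d+n\rho^2)\to a^2$. The smallest expected risk of a selector with TPR at least $t$, computed from $P_I$ and $n$ samples of $P_U$, tends to $\mathcal R(a^2)$.*

Hence $L$ candidates and $n$ samples have the same limiting value when $L=(1+n\rho^2/d)^{d/2}$.

### 2.3 Relation to existing OODD and SCOD strategies

**Untuned strategy.** For $L=1$ we have $a=0$ and $\mathcal A=\{0\}$. The best selector thresholds $r(x)$ plus a function of the Mahalanobis distance $|x|$ [19]. Since $\rho^2(1-L^{-2/d})\le2\rho^2\ln L/d$, this selector remains optimal whenever $\ln L=o(d/\rho^2)$. Under (3), that includes every list with $\ln L=o(\sqrt d)$.

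**Tuned multi-score strategy.** Take $\varepsilon=1/d$ in (2). It follows that oracle-tuned linear combinations of any $o\big(d/(\rho^2\ln d)\big)$ ID-only scores cannot improve on the untuned selector in the limit. The same holds for SIRC [22] applied to ID-only scores and tuned over a grid of polynomial size.

**Learning from a mixture.** If $n\to\infty$, the risk in Theorem 2 is also attained from $n/\pi^2$ unlabeled samples with a fixed OOD portion $\pi$ (Appendix B). As a rough illustration of these asymptotic formulas, take $d=2048$ and the 1,681 SIRC settings of [8]. Then $1-L^{-2/d}\approx0.007$ and $n\approx15/\rho^2$. This is consistent with the gap reported in [8] between tuned ID-only scores and a learned likelihood ratio.

## 3 Distribution-free tuning is either sufficient or useless

We now drop the Gaussian assumption. Let $\mathcal X$ be any set and $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ a class of selectors. To avoid measurability conditions, all distributions in this section have finite support.

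**Definition 2 (Tunability).** $\mathcal C$ is *tunable with $L(\varepsilon,\delta)$ candidates* if every $P_I$ has an ID-only list of this size with the following property. For every $P_O$ and every $c\in\mathcal C$ with $\mathrm{tpr}(c)\ge t$, with probability at least $1-\delta$ the list contains a selector $\hat c$ such that
$$
R(\hat c)\le R(c)+\varepsilon\qquad\text{and}\qquad\mathrm{tpr}(\hat c)\ge t-\varepsilon .
$$

In ordinary classification, an $\varepsilon$-cover of any VC class would be such a list. In SCOD a cover is not enough, because $P_O$ may sit on a set that $P_I$ hardly sees. The obstruction turns out to be a family of small rejected sets that look like random samples of $P_I$.

**Definition 3 (Expander).** A *$\gamma$-expander in $\mathcal C$* is a distribution of pairs $(c,z)\in\mathcal C\times\mathcal X$ such that

- (a) $c(z)=0$ always;
- (b) $\Pr[c(z')=0]\le\gamma$, where $z'$ has the law of $z$ and is independent of $c$;
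- (c) $\mathbb E\,\big|\Pr[z\in S\mid c]-\Pr[z\in S]\big|\le\gamma$ for every $S\subseteq\mathcal X$.

**Theorem 3.**

*(i) Suppose that $\mathcal C$ contains a $\gamma$-expander for every $\gamma>0$. Then for all $L$ and $\varepsilon$ there is a $P_I$ with the following property. For every ID-only list of size $L$, there are $P_O$ and $c\in\mathcal C$ with $\mathrm{tpr}(c)\ge1-\varepsilon$ and $R(c)=0$, while with probability at least $1-\varepsilon$ all candidates satisfy $|\mathrm{fpr}(c_i)-\mathrm{tpr}(c_i)|\le\varepsilon$.*

*(ii) Otherwise, $\mathcal C$ is tunable with $(2/\varepsilon)^{K}\ln(2/\delta)$ candidates, where $K$ depends only on $\mathcal C$ and $t$.*

A selector with equal FPR and TPR detects OOD inputs no better than a biased coin. So *the impossibility theorem of [8] either extends to every finite list, at chance level, or is overcome by $O(\log(1/\varepsilon))$ bits of information about the OOD distribution*.

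Both cases occur. Halfspaces in a fixed dimension are tunable by (2). For the other case, let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q$, and let each selector reject one non-vertical line. This class has VC dimension two.

Choose a uniformly random such line in $\mathbb F_q^2$ and a uniform point $z$ on it. The probability in (b) is $1/q$. The $q$ points of the line are pairwise independent, so $\Pr[z\in S\mid c]$ has variance at most $1/(4q)$. We have obtained a $q^{-1/2}$-expander. By (2), tuning the real weights of any fixed number of scores also fails on this class.

## 4 Relation to existing literature

The impossibility results for SCOD [8] and OODD [7, 10] concern a single output. Gains from combiners fitted on OOD data were recently examined in [18]. To our knowledge, neither the optimal tuned risk nor a characterization of tunability was known.

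For $L=1$ and $r\equiv0$, Corollary 1 is the classical power of the chi-square test [15]. Janssen [16] and Kock and Preinerstorfer [17] showed that a single test can be unusually powerful only against a small set of alternatives. Theorem 1 gives the exact trade-off between the size of that set and the gain.

The factor $1-L^{-2/d}$ and the random codebooks come from Gaussian rate–distortion theory [5]. The same constant governs correlation estimation under communication constraints [11]. Using isoperimetry for a converse follows the blowing-up method [1]. Spherical rearrangement [2] is the classical tool for a single shift without labels. It relies on symmetry and on a monotone kernel, which an arbitrary $r$ and several novel classes destroy. Lemmas 1 and 3 replace it.

Containers [3, 6] give lists that work for all OOD distributions at once. Finite planes are a known obstruction to containers, and weak-to-strong amplification for them was studied in [6]. Theorem 3 concerns the more permissive notion relevant to learning, in which lists are random and candidates may err on OOD inputs. Its amplification step uses the product potential of RankBoost [9].

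## 5 Conclusions

We determined how far the impossibility of ID-only SCOD survives tuning on OOD data. In the Gaussian model, the answer is an exact limiting risk, under which exponentially many candidates do the work of linearly many OOD samples. Without distributional assumptions, it is a zero–one law governed by expanders.

Theorems 1 and 2 are asymptotic, and we did not optimize the exponent in Theorem 3. The lower bounds hold for every ID sample size, but the matching constructions use $P_I$ itself. Whether Theorem 3(ii) always holds with a bounded ID sample remains open.

# Appendix

## A Proof of Theorem 1

Put $\tau=\ln d/\sqrt d$. Since $\rho^2=O(\sqrt d)$, we have $\rho\tau\to0$. The norm $\|\cdot\|$ is the Frobenius norm. All $O(\cdot)$ and $o(\cdot)$ terms are uniform over selectors. The function $J_\rho(A)$ is a polynomial in $A$ and $\rho^{-2}$, so it is continuous up to $\rho=\infty$. On its domain it is at least the largest eigenvalue of $A$.

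For a selector $c$, let $F(z)=\mathbb E\,c(z+x)$ with $x\sim\mathcal N(0,I_d)$. We use the following standard facts; see [20] for (F3) and (F4).

- **(F1)** By Pinsker's inequality, $F$ is 1-Lipschitz. Also, changing $v\ge0$ by $O(1/d)$ changes $\mathcal N(z,(1+v)I_d)$ by $O(d^{-1/2})$ in total variation.
- **(F2)** For a uniform unit vector $\theta$, a fixed unit vector $e$ and $s\in[0,1]$,
$$
\tfrac1{4d}(1-s^2)^{(d-1)/2}\le\Pr[\langle\theta,e\rangle\ge s]\le(1-s^2)^{(d-1)/2}.
$$
- **(F3)** By Lévy's isoperimetric inequality and (F2), the angle between $\theta$ and a closed set of directions of measure at least $1/2$ exceeds $\varphi\in[0,\pi/2]$ with probability at most $\cos^{d-1}\varphi$.
- **(F4)** For $\zeta\sim\mathcal N(0,vI)$, we have $\operatorname{Var}f(\zeta)\le v\,\mathbb E|\nabla f(\zeta)|^2$. If $f$ is 1-Lipschitz, then $\Pr[f>\mathbb Ef+s\sqrt v]\le e^{-s^2/2}$.
- **(F5)** Let $T_l(z)=\nabla^lF(z)$. These tensors are the Hermite coefficients of $c(z+\cdot)$. For any bounded $c$,
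$$
F(z+u)=\sum_{l\ge0}\frac{\langle T_l(z),u^{\otimes l}\rangle}{l!},\qquad \sum_{l\ge0}\frac{\|T_l(z)\|^2}{l!}=\mathbb E\,c(z+x)^2 .
$$

### A.1 Concentration uniformly over shifts

**Lemma 1.** *For every selector, every $H>0$ and $\zeta\sim\mathcal N(0,vI_d)$,*
$$
\mathbb E\sup_{|u|\le H}\big|F(u+\zeta)-\mathbb EF(u+\zeta)\big|^2\le v\,(1+H^2)\,e^{H^2}.
$$

*Proof.* Let $D_l=T_l(\zeta)-\mathbb ET_l(\zeta)$. Applying (F4) to each entry gives $\mathbb E\|D_l\|^2\le v\,\mathbb E\|T_{l+1}(\zeta)\|^2$. By (F5) and the Cauchy–Schwarz inequality, the supremum is at most
$$
\Big(\sum_{l\ge0}\frac{\|D_l\|^2}{(l+1)!}\Big)\Big(\sum_{l\ge0}\frac{(l+1)H^{2l}}{l!}\Big).
$$
The first factor has expectation at most $v$ by (F5). The second equals $(1+H^2)e^{H^2}$. ∎

### A.2 The risk of a surrogate

**Lemma 2.** *There are matrices $M=M_d\succeq0$ with trace at most one, depending only on $r_d$, with the following property. If $m=m_d$ satisfies $m^\top m\to A$ and $\|M^{1/2}m\|\to0$, then $R^*(\widetilde P_m)\to\mathcal R(A)$. The limit is unchanged if the TPR constraint $t$ is replaced by $t_d\to t$.*

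*Proof.* Enumerate the functions $\cos(pr_d+p'Q_d)$ and $\sin(pr_d+p'Q_d)$ with rational $p,p'$ as $f_1,f_2,\dots$, in an order independent of $d$. Let $T_l$ be the Hermite coefficients of $f_i$, and let $T_l[u]$ denote the contraction of one index with $u$. For a unit vector $u$,
$$
\operatorname{Var}\mathbb E\big[f_i\mid\langle u,x\rangle\big]=\sum_{l\ge1}\frac{\langle T_l,u^{\otimes l}\rangle^2}{l!}\le\sum_{l\ge1}\frac{\|T_l[u]\|^2}{l!}=:u^\top M^{(i)}u .
$$
By (F5), $\operatorname{tr}M^{(i)}\le1$. Set $M=\sum_i2^{-i}M^{(i)}$.

Fix $w\in\mathbb R^k$. If $w^\top Aw>0$, then $u=mw/|mw|$ satisfies $u^\top Mu\to0$. So the covariance of each $f_i$ with $\exp(\sqrt{-1}\langle mw,x\rangle)$ tends to zero. If $w^\top Aw=0$, the same holds because $\langle mw,x\rangle\to0$ in probability. By tightness and continuity of characteristic functions,
$$
(r_d,Q_d,m^\top x)\Rightarrow(r,Q,Z),
$$
with $Z\sim\mathcal N(0,A)$ independent of $(r,Q)$.

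Put $v=\rho^2|Y|^2/d$. The log-density of $\mathcal N(mY,(1+v)I)$ relative to $\mathcal N(0,I)$ is
$$
\frac d2\Big[\frac v{1+v}-\ln(1+v)\Big]+\frac{v\sqrt{d/2}\;Q_d+\langle Y,m^\top x\rangle-|mY|^2/2}{1+v}.
$$
Uniformly in $|Y|\le1$,$$
v\sqrt{d/2}\to b|Y|^2,\qquad\text{and the first term is }-dv^2/4+O(dv^3)\to-b^2|Y|^4/2 .
$$
Hence $r_d+\kappa\,d\widetilde P_m/dP_I\Rightarrow r+\kappa G_A$. The quantile functions are nonnegative, converge almost everywhere, and are eventually bounded on $[0,t']$ for any $t'<1$. Formula (1) now gives both claims. ∎

### A.3 The lower bound

We generate $U$ by applying Gram–Schmidt to independent uniform unit vectors $\theta_1,\dots,\theta_k$. Let $E$ be the event that $|\langle\theta_i,\theta_j\rangle|\le\tau$ for all $i\ne j$ and $\|M^{1/2}U\|\le\tau$. These quantities have second moments $O(1/d)$, so $\Pr[E]\to1$. On $E$, we have $|U_j-\theta_j|=O(\tau)$.

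**Lemma 3.** *Let $d$ be large. For each selector $c$ there is an event $B_c$ of probability at most $1/(Ld)$ such that the following holds on $E\setminus B_c$. There is a matrix $m$ with $m^\top m\preceq\rho^2I$ and*
$$
J_\rho(m^\top m)\le a^2+o(1),\qquad\|M^{1/2}m\|=o(1),\qquad\int c\,dP_U=\int c\,d\widetilde P_m+o(1).
$$

*Proof.* **Step 1: most noise matrices are good.** Let $\xi\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/d)$ entries, and let $\xi'$ be an independent copy. Put $H=a+1$. For $|w|\le1$, define
$$
W(\xi,w)=\sup_{|u|\le H}\big|F(u+\rho\xi w)-\mathbb EF(u+\rho\xi'w)\big|.
$$
By Lemma 1, $\mathbb EW(\xi,w)=O(\rho/\sqrt d)$. By (F1), $W$ is $\rho$-Lipschitz in $\xi$. So for large $d$, (F4) gives
$$
\Pr[W(\xi,w)>2\rho\tau]\le e^{-(\ln d)^2/2}.
$$
Also, $W$ is $\rho(\|\xi\|+\sqrt k)$-Lipschitz in $w$. Take a union bound over a $(1/d)$-net of the unit ball with at most $(3d)^k$ points, and use $\mathbb E\|M^{1/2}\xi\|^2\le k/d$. With probability $1-o(1)$,
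$$
\sup_{|w|\le1}W(\xi,w)\le3\rho\tau\qquad\text{and}\qquad\|M^{1/2}\xi\|\le\tau.\tag{4}
$$
Call a matrix *good* if it satisfies (4).

**Step 2: some good matrix is well aligned with $U$.** Call the columns $\xi_1,\dots,\xi_j$ *viable* if a Gaussian completion of them fails to be good with probability at most $4^{j-k}/2$. For large $d$, the empty tuple is viable. A viable $k$-tuple is good. By Markov's inequality, a Gaussian column extends a viable tuple to a viable one with probability at least $3/4$.

We now choose the columns one at a time, as functions of the $\theta_j$. Given viable $\xi_1,\dots,\xi_{j-1}$, let $N_j$ be the span of all $\theta_i$ and $\xi_i$ with $i<j$. Let $\Gamma_j$ be the set of viable extensions whose norm is within $\tau$ of one and whose projection onto $N_j$ has norm at most $\tau$.

These conditions are closed, so $\Gamma_j$ is compact. Its Gaussian probability is at least $3/4-o(1)$, so its directions have measure at least $1/2$. Choose $\xi_j\in\Gamma_j$ measurably so that its angle $\varphi_j$ with $\theta_j$ is smallest.

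The set $\Gamma_j$ depends only on $\theta_1,\dots,\theta_{j-1}$. Given these vectors, (F3) yields $\varphi_j<\pi/2$ almost surely and $\Pr[\cos^{d-1}\varphi_j<s]\le s$. Therefore
$$
\mathbb E\big[(\cos\varphi_j)^{-(d-2)}\mid\theta_1,\dots,\theta_{j-1}\big]\le\int_0^1s^{-(d-2)/(d-1)}\,ds=d-1 .
$$
Let $B_c$ be the event that $\prod_j(\cos\varphi_j)^{-(d-2)}>Ld^{k+1}$. By Markov's inequality, $\Pr[B_c]\le1/(Ld)$. Outside $B_c$,
$$
\prod_j\cos^2\varphi_j\ge(Ld^{k+1})^{-2/(d-2)}\ge L^{-2/d}-O(\ln d/d).
$$
The last step uses $y^{1+s}\ge y-s$ for $y\in[0,1]$ and $s\ge0$. Consequently,
$$
\rho^2\Big(1-\prod_j\cos^2\varphi_j\Big)\le a^2+o(1),\qquad\text{and so}\qquad\rho\sin\varphi_j=O(1).\tag{5}
$$

**Step 3: the remaining shift is short.** Let $V_j$ be the normalized projection of $\xi_j$ onto $N_j^\perp$. For $i<j$, both $V_i$ and $U_i$ lie in $N_j$. So $V$ has orthonormal columns and $K=V^\top U$ is triangular. Since $\|V-\xi\|=O(\tau)$, the diagonal entries of $K$ are $\cos(\varphi_j+O(\tau))$ on $E$. Define
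$$
m=\rho\,(U-VK),\qquad\text{so that}\qquad m^\top m=\rho^2(I-K^\top K).
$$
We have $|\cos^2(\varphi+e)-\cos^2\varphi|\le|e|(2\sin\varphi+|e|)$. Together with (5), this gives
$$
J_\rho(m^\top m)=\rho^2\big(1-(\det K)^2\big)\le a^2+o(1)+O(\rho\tau+\rho^2\tau^2)=a^2+o(1).
$$
In particular, $|mY|\le H$ for large $d$. From $E$ and (4), $\|M^{1/2}m\|=O(\rho\tau)$.

Finally, $\rho UY$ is within $O(\rho\tau)$ of $mY+\rho\xi KY$, and $|KY|\le1$. By (F1) and (4), for every value of $Y$,
$$
F(\rho UY)=\int c\;d\mathcal N\Big(mY,\big(1+\rho^2|KY|^2/d\big)I\Big)+O(\rho\tau).
$$
Here $\rho^2|KY|^2=\rho^2|Y|^2-|mY|^2=\rho^2|Y|^2-O(1)$. By (F1), replacing $|KY|$ with $|Y|$ costs $o(1)$. Averaging over $Y$ completes the proof. ∎

*Proof of Theorem 1(i).* A random list is independent of $U$, so we may fix it. With probability at least $\Pr[E]-1/d$, Lemma 3 applies to all $L$ candidates. Let $t_d\to t$ be a lower bound on their TPRs. Each candidate then has risk at least $R^*(\widetilde P_m)-o(1)$, where $m$ is its matrix from Lemma 3 and $R^*$ is taken under the constraint $t_d$.

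Suppose that, for infinitely many $d$, one of these risks were below $\mathcal R^*-\delta$. The corresponding matrices $m^\top m$ are bounded, so a subsequence converges to some $A$. By continuity of $J$, we have $A\in\mathcal A$. Lemma 2 then gives $\mathcal R(A)\le\mathcal R^*-\delta$, a contradiction. ∎

### A.4 The matching list

The function $\mathcal R$ is continuous. Multiplying a nonzero $A\in\mathcal A$ by a factor below one strictly decreases $J_{\rho_\infty}$. By a diagonal argument, it therefore suffices to attain $\mathcal R(A)$ for those $A\in\mathcal A$ with $A=0$ or $J_{\rho_\infty}(A)<a^2$.

The law of $U$ is invariant under rotations of $\mathbb R^k$, so we may rotate $Y$ and assume $A=\operatorname{diag}(a_1^2,\dots,a_k^2)$ with $a_j\ge0$. Put $L_j=\lfloor(1-a_j^2/\rho^2)^{-d/2}\rfloor$. For large $d$,
$$
\prod_jL_j\le\big(1-J_\rho(A)/\rho^2\big)^{-d/2}\le L .
$$
For each $j$, draw a codebook of $L_j$ independent uniform unit vectors. For each choice $(u_1,\dots,u_k)$ of one vector per codebook, put $m=(a_1u_1,\dots,a_ku_k)$. Include in the list a selector $c_m$ with TPR $t$ that is optimal against $\widetilde P_m$.

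Let $u_j$ be the codeword nearest to $\theta_j$, and let $s_j=\langle\theta_j,u_j\rangle$. We claim that $\rho s_j\to a_j$ in probability. If $a_j=0$, then $L_j=1$ and $\mathbb Es_j^2=1/d$, which suffices. Otherwise, for small fixed $\eta>0$ and $s=(a_j\pm\eta)/\rho$,
$$
L_j(1-s^2)^{(d-1)/2}=\exp\big(\mp\Omega(d/\rho^2)\big).
$$
As $d/\rho^2=\Omega(\sqrt d)$, the claim follows from (F2).

By rotation invariance, the $u_j$ are independent and uniform. Moreover, $\theta_j=s_ju_j+(1-s_j^2)^{1/2}\omega_j$, where, given all the $u_i$ and $s_i$, the $\omega_j$ are independent uniform unit vectors in the spaces $u_j^\perp$. Realize $\omega_j$ as the normalized projection onto $u_j^\perp$ of an independent $\xi_j\sim\mathcal N(0,I/d)$. Then $|\omega_j-\xi_j|=O_P(d^{-1/2})$, and hence
$$
\rho U=m+\xi\,(\rho^2I-A)^{1/2}+o_P(1),\qquad\xi\text{ independent of }m.\tag{6}
$$
By (6) and (F1), the expected FPR of $c_m$ against $P_U$ is within $o(1)$ of its expected FPR against $\widetilde P_m$. Also $m^\top m\to A$ and $\|M^{1/2}m\|\to0$ in probability. Risks lie in $[0,1]$, so by Lemma 2 the expected risk of $c_m$ tends to $\mathcal R(A)$.

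Fixing the best codebooks and using the diagonal argument, we obtain lists with expected tuned risk at most $\mathcal R^*+o(1)$. Together with part (i), this gives convergence in probability. ∎

### A.5 Proof of Corollary 1

Here $\mathcal A=[0,a^2]$. For $A\le a^2$, write the Gaussian variable in $G_{a^2}$ as a sum of independent parts with variances $A$ and $a^2-A$. Averaging $G_{a^2}$ over the second part gives $G_A$. Since
$$
\int_0^tq_S(u)\,du=\sup_\lambda\big[\lambda t-\mathbb E(\lambda-S)_+\big],
$$
Jensen's inequality yields $\mathcal R(a^2)\le\mathcal R(A)$.

Now suppose that $r_d$ depends only on the projection of $x$ onto a subspace of dimension $o(d)$. This subspace contributes $o_P(1)$ to $Q_d$, so $Q$ is standard normal and independent of $r$. Then $Z+bQ\sim\mathcal N(0,a^2+b^2)$ is independent of $r$, which gives the stated formula. The case $r\equiv0$ follows by integration. ∎

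## B Proof of Theorem 2

Write $\theta=U$. The sample mean $\bar x$ is sufficient for $\theta$. Let $u=\bar x/|\bar x|$ and $s=\langle\theta,u\rangle$. Then
$$
s=\frac{\rho\sqrt n+\zeta}{\sqrt{(\rho\sqrt n+\zeta)^2+\chi^2}},
$$
where $\zeta$ is standard normal and $\chi^2$ is chi-square with $d-1$ degrees of freedom. This expression is $(1/\chi)$-Lipschitz in $\zeta$. Since $\chi^2/d\to1$ in probability and $\rho/\sqrt d\to0$, we obtain $\rho s\to a$ in probability.

Given the sample and $s$, the component of $\theta$ orthogonal to $u$ has a uniform direction in $u^\perp$. So (6) holds with $m=au$ and with $\xi$ independent of the sample. By (F1), every selector computed from the sample has the same expected risk against $P_U$ as against $\widetilde P_{au}$, up to a uniform $o(1)$.

The smallest expected risk is therefore $\mathbb E\,R^*(\widetilde P_{au})+o(1)$. As $u$ is uniform, Lemma 2 shows that this tends to $\mathcal R(a^2)$. ∎

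For the claim in Sec. 2.3, note that the mean of $n/\pi^2$ mixture samples is $(\pi+o_P(1))\rho\theta$ plus independent $\mathcal N(0,\pi^2I/n)$ noise. Its direction again satisfies $\rho s\to a$, so the same selector attains the same risk.

## C Proof of Theorem 3

**Part (i).** Take a $\gamma$-expander. Let $P_I$ be the law of $z$, with labels that agree with the classifier, so that $r\equiv0$. For each $c$, let $P_O^c$ be the law of $z$ given $c$. By (a), $R(c)=0$ under $P_O^c$.

Condition (c) extends to $[0,1]$-valued functions by integrating over level sets. Let $f(c)$ be the probability, over the list, that some candidate has $|\mathrm{fpr}-\mathrm{tpr}|>\varepsilon$ under $P_O^c$. Markov's inequality gives $\mathbb Ef(c)\le L\gamma/\varepsilon$. Applying it again, and using (b),
$$
\Pr[f(c)>\varepsilon]+\Pr[\mathrm{tpr}(c)<1-\varepsilon]\le L\gamma/\varepsilon^2+\gamma/\varepsilon .
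$$
For small $\gamma$ this is below one, so some $c$ avoids both events.

**Part (ii).** Suppose that $\mathcal C$ contains no $\gamma$-expander, where $\gamma\in(0,1)$. Let $X_0$ be the support of $P_I$. Our candidates reject everything outside $X_0$.

**Step 1: the VC dimension is finite.** Put $s=\lceil\gamma^{-2}\rceil$, and suppose that $\mathcal C$ shatters a finite set of at least $s/\gamma$ points. Within this set, let $c$ reject a uniformly random subset of size $s$, and let $z$ be uniform in that subset. Conditions (a) and (b) hold. So does (c), because a sample proportion has standard deviation at most $1/(2\sqrt s)$. This contradiction shows that the VC dimension is some $V<s/\gamma$.

By Haussler's bound [13], for each $\zeta\in(0,1)$ the class $\mathcal C$ has a $\zeta$-cover in $L_1(P_I)$ with at most $e(V+1)(2e/\zeta)^V$ members.

**Step 2: weak separation.** We claim that every distribution $\mu$ on $X_0$ has a random set $S\subseteq X_0$ with the following property. For every $c\in\mathcal C$ with $\mu(c=0)\le\gamma/2$, and every distribution $\nu$ on $X_0\cap\{c=0\}$,
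$$
\mathbb E\,|\mu(S)-\nu(S)|\ge\gamma/2.\tag{7}
$$
There are finitely many sets $S$. By the minimax theorem, it suffices to find one set that satisfies (7) on average under any given finitely supported prior on such pairs $(c,\nu)$. Let $\bar\nu$ be the mean of $\nu$ under the prior.

If some $S$ has $|\mu(S)-\bar\nu(S)|\ge\gamma/2$, then Jensen's inequality finishes the argument. Otherwise, $\mu$ and $\bar\nu$ differ by less than $\gamma/2$ on every set. Draw $z$ from $\nu$. The pair $(c,z)$ satisfies (a) and (b), so it violates (c) for some $S$. By Jensen's inequality, $\mathbb E|\nu(S)-\bar\nu(S)|>\gamma$, and therefore $\mathbb E|\nu(S)-\mu(S)|>\gamma/2$. This proves the claim.

Put $\beta=\gamma/4$, and let $\sigma$ be an independent random sign. By (7), the event
$$
\sigma\,\big(\mu(S)-\nu(S)\big)\ge\beta\tag{8}
$$
has probability at least $\beta/2$.

**Step 3: one random candidate.** Assume $\varepsilon\le t/4$, and set
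$$
T=\lceil2\beta^{-2}\ln(1/\varepsilon)\rceil,\qquad\zeta=\min\{\varepsilon,\ t\gamma e^{-2\beta T}/4\}.
$$
Draw $c_0$ uniformly from a $\zeta$-cover. Let $\mu_0$ be $P_I$ conditioned on $c_0=1$; if that event has no mass, output any selector. Start with $H_0=0$. For $j=0,\dots,T-1$, draw $(S,\sigma)$ as in Step 2 for the distribution $\mu_j\propto e^{-2\beta H_j}\mu_0$, and put $H_{j+1}=H_j+\sigma\mathbf 1_S$. The candidate $\hat c$ accepts $x\in X_0$ exactly when
$$
c_0(x)=1\qquad\text{and}\qquad e^{-2\beta H_T(x)}\le\varepsilon^{-1}\,\mathbb E_{\mu_0}e^{-2\beta H_T}.
$$
This construction uses only $P_I$.

**Step 4: the success probability.** Fix $P_O$ and $c\in\mathcal C$ with $\mathrm{tpr}(c)\ge t$. Condition on $\mathbb E_I|c_0-c|\le\zeta$, an event of probability at least $(\zeta/2e)^V/(e(V+1))$. The values of $H_j$ lie in an interval of length at most $T$, so
$$
\mu_j(c=0)\le e^{2\beta T}\cdot2\zeta/t\le\gamma/2 .
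$$
By Markov's inequality, $\mu_0(\hat c=0)\le\varepsilon$. Hence $\mathbb E_I|\hat c-c|\le2\varepsilon$.

If $P_O$ gives no mass to $X_0\cap\{c=0\}$, then $\mathrm{fpr}(\hat c)\le\mathrm{fpr}(c)$. Otherwise, let $\nu_0$ be $P_O$ conditioned on this set, and let $\nu_j\propto e^{2\beta H_j}\nu_0$. With probability at least $(\beta/2)^T$, inequality (8) holds for $(\mu_j,\nu_j)$ in every round. Consider the potential
$$
\Lambda_j=\big(\mathbb E_{\mu_0}e^{-2\beta H_j}\big)\big(\mathbb E_{\nu_0}e^{2\beta H_j}\big).
$$
On this event, Hoeffding's lemma gives
$$
\frac{\Lambda_{j+1}}{\Lambda_j}=\mathbb E_{\mu_j}e^{-2\beta\sigma\mathbf 1_S}\cdot\mathbb E_{\nu_j}e^{2\beta\sigma\mathbf 1_S}\le e^{-2\beta^2+\beta^2},
$$
so $\Lambda_T\le\varepsilon^2$. Every accepted point satisfies $e^{2\beta H_T(x)}\ge\varepsilon/\mathbb E_{\mu_0}e^{-2\beta H_T}$. Markov's inequality then yields $\nu_0(\hat c=1)\le\Lambda_T/\varepsilon\le\varepsilon$, and thus $\mathrm{fpr}(\hat c)\le\mathrm{fpr}(c)+\varepsilon$.

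In both cases, $\mathrm{tpr}(\hat c)\ge t-2\varepsilon$ and $R(\hat c)\le R(c)+O(\varepsilon/t)$. Since $T$ and $\ln(1/\zeta)$ are $O(\ln(1/\varepsilon))$, one candidate succeeds with probability at least $\varepsilon^{O(1)}$, with constants depending only on $\gamma$ and $t$. Drawing $\varepsilon^{-O(1)}\ln(2/\delta)$ independent candidates and rescaling $\varepsilon$ proves the theorem. ∎
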